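# Sequential Plug-in Dose Selection Misses the Optimal Dose with Probability One

Claude

*Autonomous unpublished manuscript*

## Abstract

In a best intention design, each cohort receives the dose that maximizes the currently estimated utility. Such designs are known to fail with positive probability. We prove that they fail with probability one in regression models that are linear in the parameters, are smooth in the dose, have normal errors and satisfy a mild rank condition. The number of parameters, the number of drugs and the size of the pilot are arbitrary, and cohort sizes need only be bounded. For almost every parameter value with a unique nondegenerate interior optimum, the doses eventually stay away from the optimum, the maximum likelihood estimator (MLE) is inconsistent, and the observed information remains bounded in some direction.

## 1. Introduction

Multi-stage designs are often built on a simple rule: fit the model, find the dose that is best under the fit, and give it to the next cohort. The rule is called a best intention design in dose finding, certainty equivalence in control and pricing, and the greedy algorithm in bandit problems. It makes every dose depend on the noise in earlier responses. The question here is whether that dependence fades as stages accumulate, so that the doses reach the true optimum.

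Lane and Flournoy (2012) and Lin, Flournoy and Rosenberger (2019) studied a pilot of fixed size followed by one large stage at a single plug-in dose, with a scalar parameter. The noise in the pilot never leaves that dose, so the limiting information is random. The second paper recovers a normal limit by random norming. One might expect this lasting randomness to be an artifact of adapting only once, and to disappear if the model is refitted after every cohort.

Repeated refitting is known to fail with positive probability [e.g., Lai and Robbins (1982), den Boer and Zwart (2014), Keskin and Zeevi (2018), Slivkins, Xu and Zuo (2025)], and remedies that force exploration are available [e.g., Pronzato (2000)]. In these failure results the rule is caught at an end of the dose range, at an uninformative dose, or on one of finitely many doses. The probability of being caught may be very small.

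Numerical work suggested much more. Fedorov, Pepelyshev, Pronzato and Zhigljavsky (2009) argued from differential equation approximations and simulations that best intention designs typically miss the optimum, with quadratic regression as one example [see also Fedorov, Flournoy, Wu and Zhang (2011)]. For linear demand, the simulations of den Boer and Zwart (2014) pointed to failure with probability one. The closest rigorous work is that of Kaji, Kandori and Yamamoto (2026a, b). They study persistent mislearning by a Bayesian agent, including in pricing, when the mean is a straight line in a scalar action. No priority is claimed here for the straight-line case.

This paper proves failure with probability one for any number of parameters and any dimension of the dose. The theorem covers quadratic dose-response curves, response surfaces for drug combinations and linear bandits on a ball. Two difficulties arise that are absent for a straight line. The fitted curvature could degenerate in the limit. Also, with several drugs, information can grow at very different rates in different directions, and a direction that is still being learned disturbs those that have stopped.

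Section 2 gives the model. Section 3 determines what would have to be learned if the doses approached the optimum. Section 4 proves the main result, Theorem 4.4. Section 5 gives examples, and Section 6 discusses consequences and limitations.

## 2. The Model

Doses lie in a compact set $\mathcal X\subset\mathbb R^m$. Stage $n=0,1,\dots$ treats $k_n$ subjects at a single dose $x_n$, with responses
$$y_{ni}=\theta'f(x_n)+\sigma(x_n)\varepsilon_{ni},\qquad \varepsilon_{ni}\ \text{independent } N(0,1),\quad\theta\in\mathbb R^d. \tag{1}$$
The utility of dose $x$ is $u(x,\theta)=\theta'f(x)-B(x)$. The regressors $f$ and the cost $B$ are known, continuous on $\mathcal X$ and $C^4$ in its interior. The function $\sigma$ is known, measurable, and bounded above and away from zero.

A pilot at fixed doses precedes stage 0 and has nonsingular information matrix $j_0$. Let $\hat\theta_n$ be the MLE from the pilot and the stages before $n$, and put $\hat u_n=u(\cdot,\hat\theta_n)$. Let $\mathcal F_n$ be generated by $\hat\theta_0$ and the stage means $\bar y_0,\dots,\bar y_{n-1}$. The design chooses $\mathcal F_n$-measurable $x_n$ and $k_n$ with
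$$x_n\in\arg\max_{\mathcal X}\hat u_n,\qquad 1\le k_n\le\bar k, \tag{2}$$
where $\bar k$ is a constant.

With $\sigma_n^2=\sigma(x_n)^2/k_n$, the observed information is $j_n=j_0+\sum_{t<n}f(x_t)f(x_t)'/\sigma_t^2$. Define
$$P_n=j_n^{-1},\quad p_n=f(x_n)'P_nf(x_n),\quad \tau_n^2=\sigma_n^2+p_n,\quad \xi_n=\{\bar y_n-\hat\theta_n'f(x_n)\}/\tau_n.$$
Then
$$\hat\theta_{n+1}=\hat\theta_n+P_nf(x_n)\xi_n/\tau_n,\qquad P_{n+1}=P_n-P_nf(x_n)f(x_n)'P_n/\tau_n^2. \tag{3}$$
The $\tau_n$ are bounded above and away from zero.

Let $g(x)$ be the $d\times m$ matrix of partial derivatives of $f$. We use the following rank condition at a dose $x$.

**(R)** $f(x)\ne0$, $g(x)$ has rank $m$, and some column of $g(x)$ is not a multiple of $f(x)$.

The last clause says that the mean response at $x$ does not determine the gradient there. Condition (R) holds everywhere if the regressors include $1$ and the coordinates of $x$.

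Let $\Theta_1$ be the set of $\theta$ for which $u(\cdot,\theta)$ has a unique maximizer $x^*=x^*(\theta)$, this maximizer is interior, the Hessian there is negative definite, and (R) holds there. The set $\Theta_1$ is open, and $x^*$ is continuously differentiable on it.

## 3. Bayesian Embedding and Limiting Information

### 3.1 Motivation and Definitions

We use the Bayesian embedding of least squares [e.g., Sternby (1977), Kumar (1990)]. Fix a value of $\hat\theta_0$. Let $Q$ be the law under which $\theta\sim N(\hat\theta_0,P_0)$ and the trial then follows (1) and (2). Under $Q$,
$$\theta\mid\mathcal F_n\sim N(\hat\theta_n,P_n),$$
and $\xi_n$ is $N(0,1)$ and independent of $\mathcal F_n$. If an event is $Q$-null for every value of $\hat\theta_0$, then by Fubini's theorem it has probability zero under (1) for Lebesgue-almost every $\theta$. Our aim is to prove this for
$$E=\{\theta\in\Theta_1\text{ and }x^*(\theta)\text{ is an accumulation point of }(x_n)\}.$$

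Write $|\cdot|$ for the Euclidean or operator norm, and $\|b\|_n=|P_n^{1/2}b|$. This norm decreases in $n$ and is at most $C|b|$. When $x_n$ is interior, put
$$w_n=g(x_n)'P_nf(x_n),\qquad v_n=g(x_n)'P_ng(x_n),$$
$$H_n=-\nabla^2\hat u_n(x_n),\qquad \omega_n=\max_{i,j}\|\partial_i\partial_jf(x_n)\|_n.$$
Thus $p_n$ and $v_n$ are the posterior variances of the mean response and of its gradient at the current dose, and $w_n$ is their covariance.

### 3.2 Limits Under Model (1)

The first lemma collects standard facts. Its last assertion is the determinant bound used by Lai and Wei (1982).

**Lemma 3.1.** *Almost surely under $Q$, $\hat\theta_n\to\hat\theta_\infty$ and $P_n\downarrow P_\infty$. Given $\mathcal F_\infty$, $\theta\sim N(\hat\theta_\infty,P_\infty)$, so $\theta-\hat\theta_\infty$ lies in the range of $P_\infty$. Moreover, $\sum_nf(x_n)'P_\infty f(x_n)<\infty$, and*
$$\sum_{t=n}^Np_t\le C\log\Big(1+\sum_{t=n}^N\|f(x_t)\|_n^2\Big). \tag{4}$$

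*Proof.* The first two sentences follow from monotonicity of $P_n$ and from martingale convergence of conditional means and characteristic functions. The series converges because $\operatorname{tr}(P_\infty j_n)\le\operatorname{tr}(P_nj_n)=d$. Finally, the $p_t$ are bounded and
$$\sum_{t=n}^N\log(1+p_t/\sigma_t^2)=\log\det(P_nj_{N+1})\le d\log\Big(1+\sum_{t=n}^N\|f(x_t)\|_n^2/\sigma_t^2\Big).\qquad\blacksquare$$

The next lemma shows that the optimum cannot be located without also learning the curvature there. Its proof uses the determinant weighting familiar from the Kac–Rice formula [e.g., Azaïs and Wschebor (2009)].

**Lemma 3.2.** *Almost surely on $E$, $x_n\to x^*$, and $P_\infty$ annihilates $f$ and all its first and second partial derivatives at $x^*$.*

*Proof.* Every accumulation point $x$ of the doses maximizes $\hat u_\infty=u(\cdot,\hat\theta_\infty)$. By Lemma 3.1 it satisfies $P_\infty f(x)=0$, and hence $\hat u_\infty(x)=u(x,\theta)$. So all accumulation points have the same true utility. On $E$ they must therefore all equal $x^*$.

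The limit $x_\infty$ is $\mathcal F_\infty$-measurable. Given $\mathcal F_\infty$, the gradient $\nabla u(x_\infty,\theta)$ is normal with covariance $g(x_\infty)'P_\infty g(x_\infty)$. It vanishes on $E$, so $P_\infty g(x^*)=0$ almost surely on $E$.

For the second derivatives, write $g=g(x^*)$ and $H(\vartheta)=-\nabla^2u(x^*,\vartheta)$. Let $\pi_n$ be the law $N(\hat\theta_n,P_n)$ conditioned on the affine space $\{\vartheta:\nabla u(x^*,\vartheta)=0\}$, and let $\pi=N(\hat\theta_\infty,P_\infty)$.

On $E$ we have $P_ng=(P_n-P_\infty)g$. Conditioning therefore lowers the covariance by
$$P_ng(g'P_ng)^{-1}g'P_n\le P_n-P_\infty.$$
It shifts the mean by a vector of squared length at most
$$|P_n-P_\infty|\,(\theta-\hat\theta_n)'j_n(\theta-\hat\theta_n).$$
The quadratic form has a $\chi^2_d$ law. Hence, along a deterministic subsequence, $\pi_n\to\pi$ weakly almost surely on $E$.

Let $\mathcal G_n$ be generated by $\mathcal F_n$ and $x^*(\theta)$, with a dummy value of $x^*$ off $\Theta_1$. On the fiber over $x^*$, the map $\vartheta\mapsto x^*(\vartheta)$ has derivative $H(\vartheta)^{-1}g'$ and Jacobian $\det(g'g)^{1/2}/\det H(\vartheta)$. By the coarea formula, the law of $\theta$ given $\mathcal G_n$ is proportional to
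$$\det H(\vartheta)\,1\{x^*(\vartheta)=x^*\}\,\pi_n(d\vartheta).$$
Given $\mathcal F_\infty$, the event $E$ is the atom $\{x^*(\theta)=x_\infty\}$. So on $E$ the law of $\theta$ given $\mathcal G_\infty$ is proportional to $1\{x^*(\vartheta)=x^*\}\,\pi(d\vartheta)$, with no determinant.

On a small ball $O$ containing $\theta$, both indicators equal one throughout the affine space above, and that space supports $\pi$. Apply martingale convergence along $\mathcal G_n$ to a countable dense family of continuous test functions supported in rational balls. Comparison of the two limits shows that $\det H(\vartheta)\,\pi(d\vartheta)$ is proportional to $\pi(d\vartheta)$ on $O$.

Thus, for $b$ in the range of $P_\infty$, the polynomial
$$r\mapsto\det\{H(\theta)-r\nabla^2(b'f)(x^*)\}$$
is constant. Since $H(\theta)$ is positive definite and the second matrix is symmetric, $\nabla^2(b'f)(x^*)=0$. ∎

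We can now localize. Fix $K>0$ and an open ball $U$ whose closure is interior to $\mathcal X$ and satisfies (R) at every point. Call stage $n$ **regular** if
$$x_n\in U,\qquad|\hat\theta_n|\le K,\qquad-\nabla^2\hat u_n\ge K^{-1}I\ \text{ on }U.$$
Let $E_0=E_0(U,K,n_0)$ be the part of $E$ on which:

- all stages $n\ge n_0$ are regular;
- $x_n\to x^*\in U$, $v_n\to0$ and $\omega_n\to0$;
- $|\theta|\le K$ and $-\nabla^2u(\cdot,\theta)\ge K^{-1}I$ on $U$.

By Lemma 3.2, on $E$ the limiting fitted Hessian at $x^*$ equals the true one. Hence countably many events $E_0$ cover $E$ up to a null set. From now on $U$ and $K$ are fixed, and constants may depend on them and on the model.

## 4. Failure with Probability One

The argument follows the ratio $p_n/|v_n|^2$. We show that on $E_0$ it cannot approach zero, cannot return infinitely often to a bounded set, and cannot tend to infinity.

### 4.1 The Effect of One Stage

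Fix a scale $\ell\in(0,1]$ and put $h=\ell^2$. At a regular stage $t$, with the subscript suppressed, define
$$A=H^{-1/2},\qquad z=\frac{\sqrt p}{\ell},\qquad a=\frac{Aw}{\ell^{3/2}},\qquad G=\frac{AvA}{\ell},$$
$$\zeta=\frac{\ell\xi}{\tau},\qquad \rho=\frac{\sigma_t^2}{\tau^2},\qquad\bar\omega=\omega+\sqrt\ell.$$
A subscript $+$ refers to stage $t+1$. The Cauchy–Schwarz inequality gives $ww'\le pv$, that is,
$$aa'\le z^2G. \tag{5}$$

Write $O_*(\alpha)$ for a term bounded by $C\alpha(1+|\xi|)^C$. Write $\mathcal E(\alpha)$ for a term $b\zeta+O_*(h\alpha)$, where $b$ is $\mathcal F_t$-measurable and $|b|\le C\alpha$. Then $\mathcal E(\alpha)\mathcal E(\alpha')=O_*(h\alpha\alpha')$. If $\alpha\le C$ and the first two derivatives of a function $\phi$ are bounded by $\Lambda$, then for $\mathcal F_t$-measurable $y$,
$$\phi(y+\mathcal E(\alpha))=\phi(y)+\mathcal E(\Lambda\alpha).$$

**Lemma 4.1.** *Suppose stages $t$ and $t+1$ are regular, $z\le R$ and $|v|\le R\ell$. With constants that may depend on $R$, the step $\Delta=x_+-x$ satisfies*
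$$|\Delta|\le C\sqrt\ell\,|a||\zeta|,\qquad\Delta=\sqrt\ell\,\{Aa\zeta+O_*(h\bar\omega z|a|)\},$$
*and*
$$a_+=\rho a+Ga\zeta+\mathcal E(\bar\omega z|a|),\qquad G_+=G+\mathcal E(z),\qquad z_+^2=z^2+\mathcal E(z^2).$$
*Also $0\le1-\rho\le Chz^2$.*

*Proof.* The bound on $\rho$ is immediate, and $|a|\le Cz$ by (5). By (3),
$$\hat u_+=\hat u+(\zeta/\ell)f(\cdot)'Pf(x).$$
Hence $\nabla\hat u_+(x)=w\zeta/\ell$ and $\nabla^2\hat u_+(x)=-H+b\zeta$, where $b$ is $\mathcal F_t$-measurable and $|b|\le C\omega z$. Since $\nabla\hat u_+(x_+)=0$, strong concavity gives the bound on $|\Delta|$. Taylor's formula gives
$$0=w\zeta/\ell-H\Delta+O(\omega z|\zeta||\Delta|+|\Delta|^2),$$
which is the expansion of $\Delta$. In particular $\Delta=\mathcal E(\sqrt\ell\,|a|)$. It follows that
$$H_+=-\nabla^2\hat u(x_+)-b\zeta+O(z|\zeta||\Delta|)=H+\mathcal E(\bar\omega z),$$
and so $A_+=A+\mathcal E(\bar\omega z)$.

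The quantities $F=P_+^{1/2}f(x)/\ell$ and $\Gamma=P_+^{1/2}g(x)/\sqrt\ell$ are $\mathcal F_t$-measurable. By (3),
$$|F|^2=\rho z^2,\qquad\Gamma'F=\rho w/\ell^{3/2},\qquad\Gamma'\Gamma=v/\ell+O(h|a|^2).$$
Taylor's formula and the definition of $\omega$ give
$$P_+^{1/2}f(x_+)/\ell=F+\Gamma Aa\zeta+O_*(h\bar\omega z|a|),\qquad P_+^{1/2}g(x_+)/\sqrt\ell=\Gamma+\mathcal E(\bar\omega|a|).$$
Taking inner products yields $z_+^2=z^2+\mathcal E(z^2)$, $v_+/\ell=v/\ell+\mathcal E(z)$ and
$$w_+/\ell^{3/2}=\rho w/\ell^{3/2}+(v/\ell)Aa\zeta+\mathcal E(\bar\omega z|a|).$$
Multiplication by $A_+$ completes the proof. ∎

When taking conditional expectations below, we set the $O_*$ remainders to zero on the event that stage $t+1$ is irregular.

### 4.2 Trapping of the Doses

By Lemma 4.1 the dose moves in proportion to $a$, and $a$ is multiplied at each stage by roughly $I+G\zeta$. Because $G$ is symmetric and $\zeta$ is scalar, this shrinks fractional moments of each spectral component of $a$. Fractional moments are a classical tool for multiplicative noise [e.g., Khasminskii (2012)]. The work lies in controlling the components on which $G$ is very small.

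Put $\kappa=100^{-m}/200$.

**Lemma 4.2.** *There are constants $\ell_0,T_*,C>0$ with the following property. Suppose $T_0\ge T_*$, stage $n$ is regular, $\ell=|v_n|\le\ell_0$ and $p_n\le T_0^{-1/2}\ell^2$. Then*
$$Q\Big(\text{all later stages are regular and }\sup_{t\ge n}|x_t-x_n|>CT_0^{-\kappa}\sqrt\ell\ \Big|\ \mathcal F_n\Big)\le CT_0^{-\kappa}.$$

*Proof.* We use the scale $\ell$ throughout.

*Step 1: reduction to one block.* While the stages are regular and $|x_t-x_n|\le\sqrt\ell$, Taylor's formula gives $\|f(x_t)\|_n\le C\ell$ and $\|g(x_t)\|_n\le C\sqrt\ell$. So Lemma 4.1 applies with fixed constants, and $|G_t|\le C_1$. By (4), summing over such stages up to time $n+T/h$,
$$h\sum z_t^2\le C\log T\qquad(T\ge2). \tag{6}$$

We prove the following claim.

> Let $T\ge T_*$, and let $t_0\in[n,n+T/h]$ be a stopping time with $z_{t_0}^2\le T^{-1/2}$. Suppose stages $n,\dots,t_0$ are regular, with doses within $\sqrt\ell/2$ of $x_n$. Then, outside an event of conditional probability $CT^{-\kappa}$, either an irregular stage occurs or $|x_t-x_{t_0}|\le T^{-\kappa}\sqrt\ell$ for $t_0\le t\le n+T/h$.

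To deduce the lemma, apply the claim successively with $T_i=2^iT_0$, starting with $t_0=n$. If block $i$ ends with regular stages and the stated bound, then (6) provides a time in $[n+T_i/(2h),\,n+T_i/h]$ at which
$$z^2\le CT_i^{-1}\log T_i\le T_{i+1}^{-1/2}.$$
Start block $i+1$ at the first such time. The exceptional probabilities, and the displacements in units of $\sqrt\ell$, sum to $O(T_0^{-\kappa})$.

To prove the claim, consider $\lambda=T^{-\kappa100^i}$ for $i=0,\dots,m$. The $m+1$ intervals $(\lambda^{100},\lambda)$ are disjoint, so one contains no eigenvalue of $v_{t_0}/\ell$. Fix that $\lambda$, and put
$$\nu=\lambda^{50},\qquad q=1-\kappa.$$
Then $T^{-1/4}\le\nu$ and $T^{1-q}\le1/\lambda$. Taking $T_*$ large makes $\lambda$ as small as needed and ensures $\log T\le1/\lambda$.

Split $\mathbb R^m=L_1\oplus L_2$ into the spectral subspaces on which $v_{t_0}/\ell$ is at least $\lambda$ and at most $\nu^2$, respectively. Superscripts $(1)$ and $(2)$ denote the projections. Put
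$$s_t=(x_t-x_{t_0})/\sqrt\ell,\qquad\gamma_t=\nabla\hat u_t(x_{t_0})/\sqrt\ell.$$

*Step 2: bounds at a single stage.* Suppose stage $t$ is regular and
$$|s_t|\le\lambda^2,\qquad g(x_{t_0})'(P_{t_0}-P_t)g(x_{t_0})\le\tfrac12\lambda\ell I,\qquad|\gamma_t^{(2)}|\le\nu/\lambda. \tag{7}$$
Let $N(e)=\|g(x_t)e\|_t/\sqrt\ell$. Comparing $g(x_t)$ with $g(x_{t_0})$ gives
$$N(e)\ge\tfrac12\sqrt\lambda\,|e|\ \text{ on }L_1,\qquad N(e)\le(\nu+C|s|)|e|\ \text{ on }L_2. \tag{8}$$
Expanding $f$ about $x_{t_0}$ gives
$$z\le\nu+C|s|. \tag{9}$$

Next, $g(x_t)(x_t-x_{t_0})=f(x_t)-f(x_{t_0})+O(\ell|s|^2)$. Take the $P_t$-inner product of this identity with its left side. The result is
$$N(s)^2\le C|s||a|+CN(s)(\nu+|s|^2).$$
With (8), this gives
$$|s^{(1)}|\le C\lambda^{-1/2}\big(\sqrt{|s||a|}+\nu+|s|^2\big).$$
Regularity gives $s'\gamma\ge|s|^2/K$ and $|\gamma|\le C|s|$, so $|s|\le C(|s^{(1)}|+|\gamma^{(2)}|)$. Using (7) to absorb the term $|s|^2$, we obtain
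$$|s|\le C(|a|+\nu)/\lambda. \tag{10}$$

By (8) and the min-max principle, each eigenvalue of $G$ either lies in $[c_1\lambda,C_1]$ or is at most $C(\nu+|s|)^2$. Fix a small $\epsilon>0$, depending only on $q$. Choose a smooth $\psi:\mathbb R\to[0,1]$ supported in $[1-\epsilon,1+\epsilon]$ and equal to one near $1$. Choose points $\lambda_j\in[c_1\lambda,C_1]$ so that the sets $\{r:\psi(r/\lambda_j)=1\}$ cover this interval. A geometric grid needs only $O(\log(1/\lambda))\le1/\lambda$ points. Put
$$a_j=\psi(G/\lambda_j)a,\qquad Y=\sum_j|a_j|.$$
Applying (5) to the eigenvectors with small eigenvalues gives $|a|\le Y+C(\nu+|s|)z$. Combining this with (9), (10) and $z\le C\lambda^2$, we find
$$|a|\le2Y+C\nu z/\lambda,\qquad|s|+z\le C(Y+\nu)/\lambda. \tag{11}$$

*Step 3: a contracting function.* Put
$$\delta=z|a|,\qquad X_j=|a_j|^2+\delta^2,\qquad\Phi=\sum_jX_j^{q/2}.$$
Let $1_+$ indicate that stage $t+1$ is regular. We show that, for some $c_2>0$,
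$$\mathbb E[\Phi_+1_+\mid\mathcal F_t]\le(1-2c_2h\lambda^2)\Phi+Ch\lambda^{-14}\delta^q. \tag{12}$$
If $a=0$, then $a_+=0$ at a regular next stage and there is nothing to prove.

Otherwise, Fourier inversion shows that $G\mapsto\psi(G/\lambda_j)$ has its first two derivatives bounded by $C\lambda^{-2}$ on symmetric matrices. Since $\psi(G/\lambda_j)$ commutes with $G$, Lemma 4.1 gives
$$a_{j+}=a_j+Ga_j\zeta+\mathcal E(\lambda^{-2}\delta),\qquad\delta_+^2=\delta^2+\mathcal E(\delta^2).$$
Hence $X_{j+}=X_j(1+r)$, where
$$r=\frac{2a_j'Ga_j}{X_j}\zeta+\frac{|Ga_j|^2}{X_j}\zeta^2+\mathcal E(\beta+\beta^2),\qquad\beta=\frac{\lambda^{-2}\delta}{\sqrt{X_j}}\le\lambda^{-2}.$$
For $r\ge-1$, the quantity $(1+r)^{q/2}$ is at most each of
$$F_1(r)=1+\tfrac q2r-\tfrac{q(2-q)}8r^2+C|r|^3,\qquad F_2(r)=1+\tfrac q2r+r^2.$$
For large $C$ both are nonnegative on all of $\mathbb R$, so the factor $1_+$ may be dropped after applying either bound.

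Suppose first that $\beta\le\lambda^3$. The vector $a_j$ involves only eigenvalues within a factor $1\pm\epsilon$ of $\lambda_j$, and $\delta^2/X_j\le\lambda^{10}$. Put $V=h\lambda_j^2/\tau^2$. Conditionally on $\mathcal F_t$,
$$\mathbb Er=V\{1+O(\epsilon)+o(1)\},\qquad \mathbb Er^2=4V\{1+O(\epsilon)+o(1)\},\qquad \mathbb E|r|^3=o(V).$$
Here the constants in $O(\epsilon)$ are absolute, and $o(1)$ is uniform as $\lambda,h\to0$ with $\epsilon$ fixed. Therefore
$$\mathbb EF_1(r)=1-V\{q(1-q)/2+O(\epsilon)+o(1)\}.$$
Choosing $\epsilon$, and then $\ell_0$ and $T_*$, makes this at most $1-2c_2h\lambda^2$.

If instead $\beta>\lambda^3$, then $X_j^{q/2}\le\lambda^{-5}\delta^q$ and $\mathbb EF_2(r)\le1+Ch\lambda^{-8}$. In both cases
$$\mathbb E[X_{j+}^{q/2}1_+\mid\mathcal F_t]\le(1-2c_2h\lambda^2)X_j^{q/2}+Ch\lambda^{-13}\delta^q.$$
Summing over $j$ proves (12).

*Step 4: stopping.* Put
$$Z_t=\Phi_t+c_2h\lambda^2\sum_{t_0\le i<t}\Phi_i.$$
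Stop at the first time $t$ in the block at which one of the following occurs: stage $t$ is irregular, $|\gamma_t^{(2)}|>\nu/\lambda$, $Z_t>\lambda^{20q}$, or $t>t_0$ and $|\zeta_{t-1}|>1/\lambda$. Since $Z_{t_0}\le C\lambda^{-1}\nu^q$, we do not stop at $t_0$.

We check by induction that (7) holds before stopping. It holds at $t_0$. At any unstopped time at which it holds, $Y\le\Phi^{1/q}\le\lambda^{20}$, so (11) gives
$$|s|+z\le C\lambda^{19}.$$
If the next time is also unstopped, Lemma 4.1 gives $|s_+|\le C\lambda^{18}\le\lambda^2$. Also,
$$|g(x_{t_0})'P_if(x_i)|\le C\ell^{3/2}(|a_i|+|s_i|z_i)\le C\ell^{3/2}(Y_i+\lambda^{19}z_i),$$
where $i$ indexes time. By (3), (6) and $Y_i^2\le\Phi_i$, the matrix in (7) has norm at most
$$C\ell h\sum(Y_i^2+\lambda^{38}z_i^2)\le C\ell(\lambda^{20q-2}+\lambda^{37})\le\lambda\ell/2.$$
This completes the induction.

Before stopping, (11) gives
$$\delta^q\le C\lambda^{19q}\Phi+C\lambda^{-1}\nu^qz^{2q}.$$
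Since $19q-14>2$, inequality (12) yields
$$\mathbb E[Z_{t+1}1_+\mid\mathcal F_t]\le Z_t+Ch\lambda^{-15}\nu^qz_t^{2q}.$$
Hölder's inequality and (6) give $h\sum z_t^{2q}\le CT^{1-q}\log T\le C\lambda^{-2}$. By Markov's inequality, the probability of stopping at a regular stage with $Z_t>\lambda^{20q}$ is at most
$$C\lambda^{50q-17}/\lambda^{20q}\le C\lambda.$$

The martingale $\gamma_t^{(2)}$ starts at zero and has second moment at most $m\nu^2$. By Doob's inequality, it exceeds $\nu/\lambda$ in norm with probability at most $m\lambda^2$. Finally, take an integer $k$ with $2k\ge1+1/\kappa$. The probability that some $|\zeta_t|$ in the block exceeds $1/\lambda$ is at most $C(T/h)(h\lambda^2)^k\le C\lambda$.

Thus, outside an event of probability $C\lambda\le CT^{-\kappa}$, either an irregular stage occurs or $|s_t|\le\lambda^2\le T^{-\kappa}$ throughout the block. This proves the claim. ∎

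The next lemma shows that the trap can be reached whenever $p_n/|v_n|^2$ is bounded.

**Lemma 4.3.** *For each $M\ge1$ there are $c,\epsilon_0>0$ with the following property. Suppose stage $n$ is regular, $p_n\le M|v_n|^2$ and $|v_n|+\omega_n\le\epsilon_0$. Then, with conditional probability at least $c$, some stage $t\ge n$ is irregular or satisfies $p_t\le|v_t|^2/M$.*

*Proof.* Use the scale $\ell=|v_n|$, and put $s_t=(x_t-x_n)/\sqrt\ell$. Constants $\mu$ and $R$ will be chosen below. Here $C$ does not depend on $M$, $\mu$ or $R$, and $o(1)$ refers to $\epsilon_0\to0$ with these three fixed.

Define $\tilde Q$ by giving $\xi_t$ conditional mean $-\mu\ell\tau_t$ and variance one for $n\le t<n+\mu/h$. Then $\zeta_t$ has conditional mean $-\mu h$. The likelihood ratio has second moment at most $e^{C\mu^3}$ under $Q$. By the Cauchy–Schwarz inequality, it suffices to show that the event in the lemma has $\tilde Q$-probability at least $1/2$.

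Stop at time $n+\lceil\mu/h\rceil$, at an irregular stage, or when $|s_t|>R$, whichever comes first. Sums below run over times before stopping. At those times $\bar\omega_t=o(1)$, and
$$\|g(x_t)-g(x_n)\|_n=o(\sqrt\ell),\qquad\|f(x_t)\|_n\le(\sqrt M+R+1)\ell.$$
Hence $|G_t|\le C$ and Lemma 4.1 applies. Since $\rho\le1$ and $|Ga|^2\le Ca'Ga$, for large $\mu$ we get
$$\tilde{\mathbb E}[|a_+|^21_+\mid\mathcal F_t]\le|a|^2-\mu h\,a'Ga+o(h).$$
By (5), $|a_n|^2\le CM$. Therefore
$$\tilde{\mathbb E}\big[|a_t|^2;\ t\text{ is before stopping}\big]\le CM,\qquad\tilde{\mathbb E}\,h\sum a_t'G_ta_t\le CM/\mu.$$
The expansion of $\Delta$ and Doob's inequality now give
$$\tilde{\mathbb E}\max|s_t|\le C\sqrt M\mu^2,$$
where the maximum is over regular stages up to and including the stopping time. Take $R=4C\sqrt M\mu^2$. With $\tilde Q$-probability at least $1/2$, either an irregular stage occurs, or the full period is completed with $h\sum a'Ga\le CM/\mu$.

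In the second case, (4) gives $h\sum z^2\le C\log(M\mu)$. By (5), $|a|^2\le z(a'Ga)^{1/2}$, so
$$h\sum|a|^2\le C\{M\log(M\mu)/\mu\}^{1/2}.$$
By (3), the matrix $g(x_n)'P_tg(x_n)$ decreases over the period by at most $C\ell h\sum(|a|+o(1))^2$ in norm. For large $\mu$ and small $\epsilon_0$ this is at most $\ell/4$, so $|v_t|\ge\ell/2$ throughout.

Some time in the period has $z_t^2\le C\log(M\mu)/\mu$, which is at most $1/(4M)$ for large $\mu$. At that time $p_t=z_t^2\ell^2\le|v_t|^2/M$. ∎

### 4.3 The Main Theorem

**Theorem 4.4.** *Under model (1) and design (2), for Lebesgue-almost every $\theta\in\Theta_1$,*
$$\Pr\nolimits_\theta\Big(\liminf_{n\to\infty}|x_n-x^*(\theta)|>0\Big)=1.$$
*For almost every such $\theta$, the following also hold with probability one:*

1. *$\hat\theta_n$ converges to a limit different from $\theta$;*
2. *the smallest eigenvalue of $j_n$ is bounded;*
3. *$\liminf_n\{u(x^*,\theta)-u(x_n,\theta)\}>0$, so the cumulative loss of utility grows linearly.*

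*Proof.* For the displayed assertion it suffices to show $Q(E_0)=0$. At a regular stage $\nabla\hat u_n(x_n)=0$, so
$$\nabla u(x_n,\theta)\mid\mathcal F_n\sim N(0,v_n). \tag{13}$$
On $E_0$, for $n\ge n_0$,
$$K^{-1}|x_n-x^*|\le|\nabla u(x_n,\theta)|\le C|x_n-x^*|. \tag{14}$$

*The ratio $p_n/|v_n|^2$ does not approach zero.* Fix $T_0\ge T_*$, and consider the first $n\ge n_0$ at which the hypotheses of Lemma 4.2 hold. Suppose $E_0$ occurs. Then either the exceptional event of that lemma occurs, or (14) gives
$$|\nabla u(x_n,\theta)|\le CT_0^{-\kappa}|v_n|^{1/2}.$$
By (13), the latter event also has conditional probability at most $CT_0^{-\kappa}$. Hence
$$Q\big(E_0,\ \liminf p_n/|v_n|^2=0\big)\le CT_0^{-\kappa}.$$
Letting $T_0\to\infty$ shows that this probability is zero.

*The ratio tends to infinity.* For an integer $M$, let $E_M\in\mathcal F_\infty$ be the event on which:

- every stage $n\ge n_0$ is regular and has $p_n>|v_n|^2/M$;
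- $|v_n|+\omega_n\to0$;
- $p_n\le M|v_n|^2$ infinitely often.

On $E_M$, Lemma 4.3 gives $Q(E_M\mid\mathcal F_n)\le1-c$ infinitely often. Lévy's zero-one law implies $Q(E_M)=0$. Since $p_n>0$ at regular stages, this and the preceding step show that $p_n/|v_n|^2\to\infty$ almost surely on $E_0$. By (4),
$$\sum_{n=n_0}^N|v_n|^2=o(\log N)\quad\text{almost surely on }E_0. \tag{15}$$

*The gradient cannot be learned this fast.* Constants may now depend on $n_0$, which we take to be at least one. On $E_0$, put $D_n=|x_n-x^*|^2$. By (R) and compactness, there is a unit vector $b$ orthogonal to $f(x_n)$ with $|g(x_n)'b|\ge c>0$, where $c$ does not depend on $n$. Therefore
$$c^2\le|v_n|\,b'j_nb\le C|v_n|\Big(1+\sum_{n_0\le i<n}D_i+nD_n\Big).$$
Divide by $n$ and sum. The inequalities of Cauchy–Schwarz and Hardy give
$$\log N-C\le C\Big(\sum_{n=n_0}^N|v_n|^2\Big)^{1/2}\Big(1+\sum_{n=n_0}^ND_n^2\Big)^{1/2}. \tag{16}$$

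Fix $\epsilon>0$. Let $I_n$ indicate that stages $n_0,\dots,n$ are regular and $\sum_{i=n_0}^n|v_i|^2\le\epsilon\log N$. This indicator is $\mathcal F_n$-measurable, so (13) gives
$$\mathbb E\sum_{n=n_0}^NI_n|\nabla u(x_n,\theta)|^4\le C\epsilon\log N.$$
Outside an event of probability $C\epsilon$, the sum is at most $\log N$. If also $E_0$ occurs and $I_N=1$, then (14) and (16) give
$$\log N-C\le C\sqrt\epsilon\log N,$$
which is false for small $\epsilon$ and large $N$. By (15), $Q(E_0,I_N=0)\to0$. Hence $Q(E_0)\le C\epsilon$ for all small $\epsilon$, and $Q(E_0)=0$.

It remains to prove the three numbered assertions. Convergence of $\hat\theta_n$ is part of Lemma 3.1. If its limit were $\theta$, then (2) would give $x_n\to x^*$, which has been excluded. Since $\theta-\hat\theta_\infty\ne0$ lies in the range of $P_\infty$, we have $P_\infty\ne0$. This is the second assertion. The third follows from compactness and uniqueness of the maximizer. ∎

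The proof holds for each fixed $\hat\theta_0$ and positive definite $P_0$. It therefore also covers the myopic Bayes rule under any nonsingular normal prior.

## 5. Best Intention Design Examples

### 5.1 Quadratic Regression Models

Let $f$ consist of all monomials of degree at most two in the doses of $m$ drugs, and let $B=0$. Condition (R) holds everywhere. Theorem 4.4 applies to almost every strictly concave quadratic whose vertex is interior to $\mathcal X$, however large the pilot.

For $m=1$, this proves the failure that Fedorov et al. (2009) described for quadratic regression. For $m\ge2$, it shows that repeatedly moving to the maximum of a fitted second-order response surface almost surely fails to converge to the true maximum. Adding further smooth regressors does not change the conclusion.

### 5.2 Linear Bandits and Pricing Models

Suppose actions lie in the unit ball of $\mathbb R^d$, $d\ge2$, and the mean reward is linear in the action. The greedy rule plays on the sphere. Let $f$ be the spherical coordinate map, so that $m=d-1$. Almost every $\theta$ then belongs to $\Theta_1$. Thus greedy least squares has linear regret with probability one for almost every $\theta$, in every dimension.

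For pricing on $[x_{\min},x_{\max}]\subset(0,\infty)$, suppose demand is a polynomial of degree $k\ge1$ plus normal noise of constant variance. Take revenue as the response. Then $f(x)=(x,\dots,x^{k+1})'$ and $\sigma(x)$ is proportional to $x$. Condition (R) holds, and the theorem applies.

### 5.3 Models with a Scalar Dose

The last clause of (R) cannot be dropped. If $d=m=1$ and $f$ is bounded away from zero, then $j_n\ge cn$. The martingale strong law gives $\hat\theta_n\to\theta$, so the doses converge to the optimum whenever it is unique. A scalar parameter therefore hides the phenomenon.

With more parameters, the fixed-pilot setting of Lin, Flournoy and Rosenberger (2019) reappears without being imposed.

**Corollary 5.1.** *Let $m=1$. For almost every $\theta\in\Theta_1$ whose only interior stationary point is $x^*$, almost surely on the event that the doses converge to an interior point $x_\infty$,*
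$$\sum_n(x_n-x_\infty)^2<\infty.$$
*Consequently $b'j_nb$ is bounded for every $b$ orthogonal to $f(x_\infty)$.*

*Proof.* Lemma 3.1 gives $P_\infty f(x_\infty)=0$. If also $P_\infty g(x_\infty)=0$, then $\nabla u(x_\infty,\theta)=\nabla\hat u_\infty(x_\infty)=0$. This would give $x_\infty=x^*$, contrary to Theorem 4.4. Hence, for large $n$,
$$f(x_n)'P_\infty f(x_n)\ge c(x_n-x_\infty)^2,$$
and Lemma 3.1 gives summability. The last assertion follows from $|b'f(x_n)|\le C|x_n-x_\infty|$. ∎

Apart from the mean response at one random dose, such a trial collects only a finite amount of information.

## 6. Discussion

Random norming deals with information that grows without bound but has a random limit after scaling. Theorem 4.4 shows that best intention selection in multiparameter models causes a more basic problem: in some direction the information does not grow without bound at all. Since $\hat\theta_\infty\ne\theta$, no norming matrix whose smallest singular value diverges, random or not, can give the MLE a proper limit distribution around $\theta$. A larger pilot may make the miss smaller, but its probability remains one.

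Lemma 4.2 describes how learning stops. Once the variance of the fitted response is small compared with the square of the variance of the fitted gradient, the dose is unlikely ever to move again by more than a small fraction of its standard error, as long as the stages remain regular. A dose sequence that has settled down is therefore not evidence that it has reached the optimum.

The result has limits. It allows an exceptional null set of parameter values, and it does not assert that the doses converge in every model. The proof uses normal errors, a scalar response, bounded cohorts and a mean that is linear in $\theta$, although the mean may be nonlinear in the dose. Models that are nonlinear in $\theta$, and models with binary responses, add terms to Lemma 4.1 and are not covered.
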